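\documentclass[12pt]{amsart}
\usepackage[a4paper, margin=3cm]{geometry}
\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\DeclareMathOperator{\Ev}{Ev}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title[Code distances of MDS codes]{The code distances of an MDS code can be far from the Singleton Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{94B05, 94B65, 05D40}
\keywords{Code distances, MDS codes, Singleton defect, Gilbert-Varshamov Bound, evasive sets.}

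\begin{document}

\begin{abstract}
In this paper, we ask how small the code distances $\alpha_i$ of an MDS code can be. We consider $[n,k]$ MDS codes $C$ over $\FF_q$ with $k\geq 3$ and $q\geq n^{k-1}$. For fixed $k$ and $i\geq 2$, large $q$, and $n=q^{\delta+o(1)}$ with $\delta$ irrational, we compute the least possible values of $\alpha_i(C)$ and $\alpha_{n-i}(C^\perp)$, and we show that almost every $C$ attains them. They fall short of the Singleton Bound by $\lfloor\delta(i-2)/(1-\delta)\rfloor$ and $\min\{k-2,\lfloor\delta i/(1+\delta)\rfloor\}$, respectively. For large $n$, $q\leq\exp(n^\gamma)$, and $i\leq n^\gamma$, where $\gamma$ is a small absolute constant, we determine the two gaps up to constant factors and rounding. In particular, subcode distances and supercode distances of MDS codes of length $n\leq q$ can miss the Singleton Bound by a positive power of $n$.
\end{abstract}

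\maketitle

\section{Introduction}

Let $C\subseteq\FF_q^n$ be a linear code of dimension $k$, endowed with the Hamming metric. Camps-Moreno, Gorla, and L\'opez~\cite{CGL25} associate to $C$ its code distances
$$\alpha_i(C)=\max\{d_{\min}(D)\ :\ \dim D=i,\ D\subseteq C\mbox{ or }D\supseteq C\},\qquad 1\leq i\leq n.$$
These are called subcode distances for $i\leq k$ and supercode distances for $i\geq k$. By the Singleton Bound, the defect
$$\Delta_i(C)=n-i+1-\alpha_i(C)$$
is nonnegative.

A notable feature of code distances is that they can tell apart MDS codes with the same parameters. All the defects of a Reed-Solomon code are zero, while a twisted Reed-Solomon code of length $9$ over $\FF_9$ has $\Delta_3=1$, see~\cite[Corollary~3.11 and Example~3.16]{CGL25}. On the other hand, all the defects of every MDS code vanish if $q$ is large enough with respect to $n$, see~\cite[Remark~6.7]{CGL25}. Most related work concerns the index $k+1$. The vanishing of $\Delta_{k+1}$ is studied through deep holes in~\cite{WDC23} and over field extensions in~\cite{LY26}, and families of MDS codes with $\Delta_{k+1}=1$ are constructed in~\cite{BGP15}. For $n\leq q$, when MDS codes of every dimension exist, we know of no earlier example of an MDS code with a defect larger than one. In the rank metric, the subcode distances of random codes are left as an open problem in~\cite{APV26}.

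In this paper, we ask how large the defects of an MDS code can be. We work with $[n,k]$ MDS codes $C$ with $k\geq 3$ and $q\geq n^{k-1}$, and with their duals. Fix $k$, an index $i\geq 2$, and an irrational $0<\delta<1/(k-1)$. We prove that, if $q$ is large and $n=q^{\delta+o(1)}$, then almost every such $C$ has
$$\Delta_i(C)=\left\lfloor\frac{\delta(i-2)}{1-\delta}\right\rfloor\quad\mbox{ and }\quad\Delta_{n-i}(C^\perp)=\min\left\{k-2,\left\lfloor\frac{\delta i}{1+\delta}\right\rfloor\right\},$$
and that none has larger defects. The two floors come from a bound of Gilbert-Varshamov type, while $k-2$ comes from intersecting $C^\perp$ with a generalized Reed-Solomon code. Hence, for a typical MDS code, nothing improves on these two constructions. We also obtain both defects up to constant factors and rounding when $n$ is large, $q\leq\exp(n^\gamma)$, and $i\leq n^\gamma$, where $\gamma=10^{-4}$. This produces MDS codes whose defects grow as a power of $n$.

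The reason is a count of parameters. Each column of a generator matrix of an MDS code as above has about $k-1$ degrees of freedom. We show that a code which beats the Gilbert-Varshamov Bound, in the relevant range, has fewer. Such codes are then too scarce to account for all MDS codes. Geometrically, this amounts to counting small subspace-evasive sets. Arcs are counted by the container method in~\cite{RW20,BR22,CLNZ23,N24}, and the related problem of arcs in random sets is treated in~\cite{BL25,CNYZ26}. We claim no novelty for arcs in a fixed dimension, which can only detect whether a defect is nonzero. The total number of evasive sets is bounded in~\cite{LNZ25}. We need a bound for each cardinality, down to the Gilbert-Varshamov threshold, as well as a bound in growing dimension.

We proceed as follows. Section~\ref{preliminaries} fixes the notation. In Section~\ref{bounds} we bound the defects of every MDS code from above (Proposition~\ref{prop:RS} and Proposition~\ref{prop:GV}) and reduce the lower bounds to a counting problem (Proposition~\ref{prop:transfer}). Section~\ref{samples} collects the probabilistic tools. In Section~\ref{exact} we solve the counting problem in fixed dimension (Theorem~\ref{thm:count}) and derive the formulas above (Theorem~\ref{thm:exact}). Finally, Section~\ref{large} deals with growing indices, see Theorem~\ref{thm:order} and Corollary~\ref{cor:power}.

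\section{Preliminaries}\label{preliminaries}

In this section, we translate statements on minimum distances into the language of projective geometry and recall two facts from probability.

We write $[n]=\{1,\ldots,n\}$, and $\log$ is the natural logarithm. An $[n,k]$ code is a $k$-dimensional subspace of $\FF_q^n$, and we always assume that $k<n$. We call $\Delta_i(C)$ the {\bf $i$-th defect} of $C$.

Let $\PP=\PP(\FF_q^N)$. We identify a linear subspace of $\FF_q^N$ with its set of points in $\PP$, and dimension always means vector space dimension. A subspace of dimension $a$ has at most $2q^{a-1}$ points, and a hyperplane contains less than a fraction $1/q$ of $\PP$. For a tuple $x$ of points, possibly with repetitions, we denote by $|x|$ its length, by $\langle x\rangle$ its span, and by $x_J$ its {\bf subtuple} indexed by $J$. The {\bf rank} of $x$ is $\dim\langle x\rangle$ and its {\bf nullity} is $\nu(x)=|x|-\dim\langle x\rangle$.

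\begin{definition}
Let $1\leq s<N$ and $w>s$. A tuple of points of $\PP$ is {\bf $(s,w)$-evasive} if no $s$-dimensional subspace contains $w$ of its entries. We denote by $\Ev_n(N,s,w)$ the number of $(s,w)$-evasive $n$-tuples. When $N,s,w$ are understood, we just say evasive and we let
$$c=N-s,\qquad e=w-s.$$
\end{definition}

The next lemma restates the usual descriptions of the minimum distance in terms of a generator matrix and of a parity check matrix.

\begin{lemma}\label{lem:dictionary}
Let $2\leq i<n$ and $u\geq 0$. Let $M$ be an $i\times n$ matrix without zero columns and let $x$ be its tuple of columns.
\begin{enumerate}
\item Assume that $i+u\leq n$. The rowspace of $M$ has dimension $i$ and minimum distance at least $n-i+1-u$ if and only if $x$ is $(i-1,i+u)$-evasive.
\item Assume that $u\leq i-2$. The kernel of $M$ has minimum distance at least $i+1-u$ if and only if $x$ is $(i-u-1,i-u)$-evasive.
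\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:nullity}
An evasive tuple of length at least $w$ has no subtuple of rank at most $s$ and nullity at least $e$.
\end{lemma}

\begin{proof}
Let $y$ be such a subtuple. Then $|y|<w$ by evasiveness. Adding any $w-|y|$ further entries yields $w$ entries of rank at most $(|y|-e)+(w-|y|)=s$, a contradiction.
\end{proof}

We use the Lov\'asz Local Lemma in the following form, see~\cite[Corollary~5.1.2]{AS16}. Consider finitely many events of probability at most $p$. Suppose that each is mutually independent of all but at most $D$ of the events, itself included. If $3pD\leq 1$, then with positive probability none of them occurs.

We also use Pinsker's inequality: two distributions whose Kullback-Leibler divergence is $\kappa$ can be coupled so that they disagree with probability at most $\sqrt{\kappa/2}$. Shannon entropy is denoted by $H$.

\section{General bounds}\label{bounds}

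In this section, we give two constructions of good subcodes and supercodes of an arbitrary MDS code. The first one is algebraic.

\begin{proposition}\label{prop:RS}
Let $C$ be an $[n,k]$ MDS code with $k\geq 3$ and $q\geq n^{k-1}$. Then:
\begin{enumerate}
\item $\Delta_i(C)=\Delta_{n-i}(C^\perp)=0$ for $1\leq i\leq k$,
\item $\Delta_{n-i}(C^\perp)\leq k-2$ for $k<i<n$.
\end{enumerate}
\end{proposition}

\begin{proof}
Consider a generator matrix of an $[n,j]$ MDS code, $2\leq j\leq k$. There are $\binom{n}{j-1}\leq q$ hyperplanes spanned by $j-1$ of its columns, so some point of $\PP(\FF_q^j)$ lies on none of them. Projecting from this point yields an MDS subcode of dimension $j-1$. Part (1) follows by iterating and dualizing.

In particular, $C$ has a two-dimensional MDS subcode. Its columns are $n\leq q$ distinct points of the projective line, and we may assume that none is the point at infinity. Hence there are distinct $a_1,\ldots,a_n\in\FF_q$ and nonzero $b_1,\ldots,b_n\in\FF_q$ such that this subcode is $E_2$, where
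$$E_j=\{(b_1P(a_1),\ldots,b_nP(a_n))\ :\ P\in\FF_q[X],\ \deg P<j\}.$$
Let $E=E_{i-k+2}$. Since $E_2\subseteq C\cap E$, we have $\dim(C+E)\leq i$. Therefore, $C^\perp\cap E^\perp$ has dimension at least $n-i$ and minimum distance at least $d_{\min}(E^\perp)=i-k+3$. This proves (2).
\end{proof}

The second construction is a version of the Gilbert-Varshamov Bound relative to $C$.

\begin{proposition}\label{prop:GV}
Let $C$ be an $[n,k]$ MDS code, let $k<i<n$, and let $u\geq 0$ be an integer.
\begin{enumerate}
\item If $i+u\leq n$ and $12n^{i+u-1}\leq q^{u+1}$, then $\Delta_i(C)\leq u$.
\item If $u<i$ and $12n^{i-u-1}\leq q^{u+1}$, then $\Delta_{n-i}(C^\perp)\leq u$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $M$ be obtained by appending $i-k$ independent uniformly random rows to a generator matrix $G$ of $C$.

For (1), let $w=i+u$. Call a $w$-set $J\subseteq[n]$ bad if $yM$ vanishes on $J$ for some $y\neq 0$. Since $C$ is MDS, such a $y$ must involve one of the new rows. For each $y$ which does, $yM$ is uniformly distributed. Hence $J$ is bad with probability at most $2q^{i-1}q^{-w}=2q^{-u-1}$.

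For (2), let $w=i-u$. Call a $w$-set $J$ bad if the corresponding columns of $M$ are dependent. This is impossible if $w\leq k$. Otherwise, the relations among these columns of $G$ form a space of dimension $w-k$, and each nonzero relation holds for the new rows with probability $q^{k-i}$. Again, $J$ is bad with probability at most $2q^{w-k-1}q^{k-i}=2q^{-u-1}$.

In both cases the event depends only on the columns in $J$, and $J$ meets at most $w\binom{n-1}{w-1}\leq 2n^{w-1}$ sets of size $w$. By the Local Lemma, some $M$ has no bad set. In case (1), its rowspace is the desired supercode of $C$. In case (2), its kernel is a subcode of $C^\perp$ of dimension at least $n-i$ and minimum distance at least $i+1-u$.
\end{proof}

To show that these bounds are attained, we compare the number of MDS codes with the number of evasive tuples.

\begin{proposition}\label{prop:transfer}
Let $k\geq 3$, $q\geq n^{k-1}$, and $k<i<n$. Let $C$ be a uniformly random $[n,k]$ MDS code. For $1\leq e\leq n-i$ and $1\leq c<i$, one has
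\begin{align*}
\Pr[\Delta_i(C)<e]&\leq 2^nq^{-(k-1)n}\Ev_n(i,i-1,i-1+e),\\
\Pr[\Delta_{n-i}(C^\perp)<c]&\leq 2^nq^{-(k-1)n}\Ev_n(i,i-c,i-c+1).
\end{align*}
\end{proposition}

\begin{proof}
Let $G$ be a uniformly random generator matrix of $C$. Its columns form a uniformly random $(k-1,k)$-evasive $n$-tuple $x$ in $\PP(\FF_q^k)$. When building such a tuple one entry at a time, it suffices to avoid at most $\binom{n}{k-1}\leq q/2$ hyperplanes at each step. Hence there are at least $(q^{k-1}/2)^n$ possibilities for $x$.

If $\Delta_i(C)<e$, extend $G$ to a generator matrix of a supercode which attains $\alpha_i(C)$. If $\Delta_{n-i}(C^\perp)<c$, extend $G$ to a parity check matrix of a subcode which attains $\alpha_{n-i}(C^\perp)$. By Lemma~\ref{lem:dictionary}, the columns of the new matrix form an evasive tuple with the stated parameters. This tuple determines $x$, and the inequalities follow.
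\end{proof}

\section{Random samples}\label{samples}

In this section, we show that a large family of evasive tuples gives rise to a diffuse probability measure whose samples are nearly evasive. We then prepare the tools for proving that no such measure exists.

\begin{definition}
Let $\mu$ be a probability measure on $\PP$. An {\bf $m$-sample} is a tuple of $m$ points drawn independently from $\mu$. We denote by $f_\mu(m)$ the expected value of the least number of entries that one must delete from an $m$-sample to make it evasive.
\end{definition}

Every subspace $W$ of dimension at most $s$ satisfies $m\mu(W)-w\leq f_\mu(m)$. Therefore,
\begin{equation}\label{eq:independent}
\Pr[\mbox{an $s$-sample is linearly dependent}]\leq s\,\frac{f_\mu(m)+w}{m}.
\end{equation}

The next lemma combines the conditioning argument of~\cite{Mo08,RT12}, known as pinning, with Marton's coupling~\cite{Ma86}.

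\begin{lemma}\label{lem:pinning}
Let $0<\eps<1$, $a\geq 0$, $q\geq 4^{1/\eps}$, and $1\leq m\leq\eps^2n/(33N^2)$. If $\Ev_n(N,s,w)\geq q^{(a+2\eps)n}$, then there is a probability measure $\mu$ on $\PP$ with
$$\max_x\mu(x)\leq\frac{4N}{\eps}\,q^{-a}\quad\mbox{ and }\quad f_\mu(m)\leq K_\eps N^4m\sqrt{\frac{m\log q}{n}},$$
where $K_\eps$ depends only on $\eps$.
\end{lemma}

\begin{proof}
Let $(x_1,\ldots,x_n)$ be a uniformly random evasive tuple and let
$$h_t=H(x_{t+1}\mid x_1,\ldots,x_t)/\log q.$$
The distribution is invariant under permutations, so $N\geq h_0\geq\cdots\geq h_{n-1}\geq 0$. Let $T=\lfloor\eps n/N\rfloor$. From $(a+2\eps)n\leq\sum_th_t\leq NT+nh_T$ we get $h_T\geq a+\eps$.

Let $p_0=\eps/(4N)$ and $M=\lceil 8m/p_0\rceil\leq 33Nm/\eps$, so that $M\leq T$. There is a $t\leq T-M$ with
$$h_t-h_{t+M}\leq\frac{N}{\lfloor T/M\rfloor}\leq\frac{2N^2M}{\eps n}.$$
Let $\tilde\mu$ be the conditional distribution of $x_{t+1}$ given $x_1,\ldots,x_t$. Call a point $x$ light if $\tilde\mu(x)\leq q^{-a}$, and let $p$ be the total mass of the light points. At most $q^a$ points are not light, hence $H(\tilde\mu)\leq\log 2+(a+pN)\log q$. Since $\EE H(\tilde\mu)\geq(a+\eps)\log q$, we get $\EE p\geq 2p_0$. Thus $\Pr[p\geq p_0]\geq p_0$.

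Given $x_1,\ldots,x_t$, generate pairs $(x_{t+j},z_j)$ for $j=1,\ldots,M$ in turn, by optimally coupling the conditional distribution of $x_{t+j}$ given $x_1,\ldots,x_{t+j-1}$ with $\tilde\mu$. Then $(z_1,\ldots,z_M)$ is a sample from $\tilde\mu$. The expected divergence at step $j$ is $(h_t-h_{t+j-1})\log q$. The entries $z_j$ which agree with $x_{t+j}$ form an evasive tuple, so Pinsker's and Jensen's inequalities give
$$\EE f_{\tilde\mu}(M)\leq F,\qquad\mbox{where } F=MN\sqrt{\frac{M\log q}{\eps n}}.$$
By Markov's inequality, we may fix $x_1,\ldots,x_t$ so that $p\geq p_0$ and $f_{\tilde\mu}(M)\leq 2F/p_0$.

Let $\mu$ be $\tilde\mu$ conditioned on the light points. It satisfies the first inequality in the statement. By Chebyshev's inequality, an $M$-sample from $\tilde\mu$ has at least $m$ light entries with probability at least $1/2$. In that case the first $m$ of them form a sample from $\mu$. Therefore, $f_\mu(m)\leq 2f_{\tilde\mu}(M)\leq 4F/p_0$, which gives the second inequality.
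\end{proof}

For a subspace $U$ and a point $x\notin U$, we call $\langle U,x\rangle\setminus U$ the {\bf $U$-fiber} of $x$ and denote its measure by $\mu_U(x)$. For $x\in U$, we let $\mu_U(x)=0$. Notice that $\mu_U(x)=\mu(x)$ if $U=0$. The following is a pointwise form of the submodularity of entropy.

\begin{lemma}\label{lem:projection}
Let $U,U'$ be subspaces and let $K>0$. The set of points $x\notin U+U'$ such that
$$\mu_U(x)\,\mu_{U'}(x)>K\,\mu_{U\cap U'}(x)\,\mu_{U+U'}(x)$$
has measure at most $1/K$.
\end{lemma}

\begin{proof}
Let $F$ be a $(U+U')$-fiber of positive measure. It is partitioned into $U$-fibers, and also into $U'$-fibers. For $x\in F$, one has $\langle U,x\rangle\cap\langle U',x\rangle=\langle U\cap U',x\rangle$. Hence a $(U\cap U')$-fiber in $F$ is determined by the $U$-fiber and the $U'$-fiber which contain it. Grouping the points by $(U\cap U')$-fibers, we obtain
$$\sum_{x\in F,\ \mu(x)>0}\mu(x)\,\frac{\mu_U(x)\,\mu_{U'}(x)}{\mu_{U\cap U'}(x)\,\mu_{U+U'}(x)}\leq\frac{\mu(F)^2}{\mu(F)}=\mu(F).$$
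The result follows by summing over $F$ and applying Markov's inequality.
\end{proof}

Finally, we define a measure on tuples of rank $s$.

\begin{definition}
Let $0<\lambda\leq 1$ and $v>s$. For an $s$-set $I\subseteq[v]$ and $x\in\PP^v$, let
$$\omega_I(x)=\begin{cases}\mu(\langle x\rangle)^{s-v}&\mbox{if $x_I$ is a basis of $\langle x\rangle$ and $\mu(\langle x\rangle)\geq\lambda$,}\\ 0&\mbox{otherwise.}\end{cases}$$
Let $\pi_I$ be the measure with density $\omega_I$ with respect to $\mu^v$. The {\bf planted measure} is $\pi=\pi_{[s]}$, and we denote its total mass by $|\pi|$.
\end{definition}

In other words, one draws an $s$-sample $x_I$ and discards it unless it is linearly independent and its span $W$ has $\mu(W)\geq\lambda$. Then one draws the other entries independently from $\mu$ conditioned on $W$. In particular, $|\pi|\leq 1$.

We use two properties of these densities. First, $\omega_I(x)=\omega_{I'}(x)$ whenever $x_I$ and $x_{I'}$ are both bases of $\langle x\rangle$. Second, for a $v$-sample $z$ and $J\subseteq[v]$,
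\begin{equation}\label{eq:marginal}
\EE[\omega_I(z)\mid z_J]\leq\lambda^{-|J\setminus I|}.
\end{equation}
Indeed, once $z_{I\cup J}$ is fixed, integrating each of the other entries contributes a factor $\mu(\langle z_I\rangle)$.

\section{Exact code distances}\label{exact}

In this section, all dimensions are fixed and $q$ tends to infinity. We start with the counting theorem. Step 1 of its proof is an analog for measures of the trisecant lemma from algebraic geometry.

\begin{theorem}\label{thm:count}
Fix $2\leq s<N$, $w>s$, and $0<\eps<1$, and let $c=N-s$, $e=w-s$. If $q$ is large enough and $n\geq q^{ce/(w-1)+\eps}$, then
$$\Ev_n(N,s,w)\leq q^{(c+\eps)n}.$$
\end{theorem}

\begin{proof}
Suppose that the statement fails along a sequence with $q\to\infty$, and let $m=\lceil q^{ce/(w-1)+\eps/2}\rceil$. Lemma~\ref{lem:pinning}, with $a=c+\eps/2$ and with $\eps/4$ in place of $\eps$, yields measures $\mu$ with
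$$\max_x\mu(x)=O(q^{-c-\eps/2})\quad\mbox{ and }\quad f_\mu(m)=o(m).$$
By~\eqref{eq:independent}, an $s$-sample $(z_1,\ldots,z_s)$ is linearly independent with probability $1-o(1)$. Let $W_b=\langle z_1,\ldots,z_b\rangle$, $W_0=0$, and $g_b=\mu_{W_{b-1}}(z_b)$ for $1\leq b\leq s$.

With probability $1-o(1)$ we have $1\geq g_b\geq\mu(z_b)\geq q^{-N}$. After passing to a subsequence, each $\log_qg_b$ therefore converges in distribution. Let $\phi_b$ be the largest point in the support of the limit. Then, for every $\beta>0$,
\begin{equation}\label{eq:phi}
\Pr[g_b>q^{\phi_b+\beta}]\to 0\quad\mbox{ and }\quad\liminf\Pr[g_b>q^{\phi_b-\beta}]>0.
\end{equation}

\smallskip
{\em Step 1: $\phi_s\geq -c$, and $\phi_b<\phi_s$ for all $b<s$.}
A subspace of dimension $s-1$ has at most $2q^c$ fibers. Those of measure less than $q^{-c-\beta}$ have total measure at most $2q^{-\beta}$. Hence $\phi_s\geq-c$, while $\phi_1\leq-c-\eps/2$. It now suffices to show that the sequence $\phi_1,\ldots,\phi_s$ is convex.

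Let $2\leq b<s$ and $\beta>0$. Put $U=\langle W_{b-2},z_{b-1}\rangle$, $U'=\langle W_{b-2},z_b\rangle$, and $x=z_{b+1}$. Both $\mu_U(x)$ and $\mu_{U'}(x)$ are distributed as $g_b$. Given $W_{b-2}$ and $x$, they are independent and identically distributed. By~\eqref{eq:phi} and Jensen's inequality, both exceed $q^{\phi_b-\beta}$ with probability bounded away from zero.

On the other hand, with probability $1-o(1)$ we have $U\cap U'=W_{b-2}$ and $x\notin U+U'=W_b$. So Lemma~\ref{lem:projection} and~\eqref{eq:phi} give, with probability $1-o(1)$,
$$\mu_U(x)\mu_{U'}(x)\leq q^\beta\mu_{W_{b-2}}(x)\mu_{W_b}(x)\leq q^{\phi_{b-1}+\phi_{b+1}+3\beta}.$$
Thus $2\phi_b\leq\phi_{b-1}+\phi_{b+1}+5\beta$ for every $\beta>0$, as needed.

\smallskip
{\em Step 2: planted tuples are in general position in their span.}
Choose $0<\beta\leq\eps/2$ with $\phi_b+\beta<\phi_s-\beta$ for all $b<s$. Consider the planted measure with $\lambda=q^{\phi_s-\beta}$ and $v=w$. By~\eqref{eq:phi}, $|\pi|$ is bounded away from zero, and $\mu(W_{s-1})/\lambda=(g_1+\cdots+g_{s-1})/\lambda$ tends to zero in probability.

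Let $\omega(x)=\omega_{[s]}(x)$ if every $s$ entries of $x$ are linearly independent, and $\omega(x)=0$ otherwise. Then $\omega$ is a symmetric function and $\omega\leq\omega_I$ for all $I$. If $\omega(x)\neq\omega_{[s]}(x)$, then there are $s$-sets $I,I'$ with $|I\cap I'|=s-1$ such that $x_I$ is a basis of $\langle x\rangle$ and $x_{I'}$ is not. For given $I$ and $I'$, the $\pi$-measure of this event is at most its $\pi_I$-measure. The latter is at most $\EE\min\{1,\mu(W_{s-1})/\lambda\}=o(1)$. Hence the mean of $\omega$ on a $w$-sample is $|\pi|-o(1)$, which is bounded away from zero.

\smallskip
{\em Step 3: conclusion.}
We have $\lambda^{-e}\leq q^{(c+\beta)e}\leq m^{w-1}$. Let $J\subseteq[w]$ have size $b\geq 1$. Apply~\eqref{eq:marginal} to an $I$ which contains $J$ or is contained in it. Since $(b-s)/e\leq(b-1)/(w-1)$, a $w$-sample $z$ satisfies
\begin{equation}\label{eq:codegree}
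\EE[\omega(z)\mid z_J]\leq\lambda^{-\max\{0,b-s\}}\leq m^{b-1}.
\end{equation}

Now let $z$ be an $m$-sample. For $j\in[m]$, let $d_j$ be the sum of $\omega(z_A)$ over the $w$-sets $A\subseteq[m]$ which contain $j$. By Step 2, $\EE d_j=\Omega(m^{w-1})$. There are $O(m^{2w-b-1})$ pairs of such sets which meet in $b$ elements, so~\eqref{eq:codegree} gives $\EE d_j^2=O(m^{2w-2})$.

Let $R$ be a smallest set of indices whose deletion makes $z$ evasive. Every $A$ with $\omega(z_A)>0$ meets $R$. By the Cauchy-Schwarz inequality,
$$\frac1w\sum_{j=1}^m\EE d_j=\EE\sum_A\omega(z_A)\leq\EE\sum_{j\in R}d_j\leq\Big(f_\mu(m)\sum_{j=1}^m\EE d_j^2\Big)^{1/2}=o(m^w).$$
This is a contradiction, since the left hand side is $\Omega(m^w)$.
\end{proof}

We can now compute the largest defects of an MDS code, which turn out to be the typical ones.

\begin{theorem}\label{thm:exact}
Fix $k\geq 3$, $i\geq 2$, and an irrational $0<\delta<1/(k-1)$. Let $n=q^{\delta+o(1)}$ as $q\to\infty$. If $q$ is large enough, then every $[n,k]$ MDS code $C$ over $\FF_q$ satisfies
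\begin{align*}
\alpha_i(C)&\geq n-i+1-\left\lfloor\frac{\delta(i-2)}{1-\delta}\right\rfloor,\\
\alpha_{n-i}(C^\perp)&\geq i+1-\min\left\{k-2,\left\lfloor\frac{\delta i}{1+\delta}\right\rfloor\right\}.
\end{align*}
Moreover, both are equalities for all but a fraction at most $q^{-n/2}$ of these codes.
\end{theorem}

\begin{proof}
Let $u_0=\lfloor\delta(i-2)/(1-\delta)\rfloor$ and $u_1=\lfloor\delta i/(1+\delta)\rfloor$. For large $q$ we have $q\geq n^{k-1}$. If $i\leq k$, then $\delta(i-1)<1$, so $u_0=u_1=0$ and Proposition~\ref{prop:RS} applies. Assume that $i>k$. By the definition of $u_0$ and $u_1$,
$$\delta(i+u_0-1)<u_0+1\quad\mbox{ and }\quad\delta(i-u_1-1)<u_1+1.$$
The two inequalities in the statement then follow from Proposition~\ref{prop:GV} and Proposition~\ref{prop:RS}.

Since defects are nonnegative, we only need to prove equality when the claimed defect is positive. If $u_0\geq 1$, then $u_0<\delta(i-2)/(1-\delta)$, because $\delta$ is irrational. Equivalently, $u_0/(i+u_0-2)<\delta$. Hence Theorem~\ref{thm:count}, with $c=1$, $e=u_0$, and a small $\eps\leq 1/4$, gives
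$$\Ev_n(i,i-1,i-1+u_0)\leq q^{5n/4}.$$
Similarly, if $c=\min\{k-2,u_1\}\geq 1$, then $c/(i-c)<\delta$. In particular $i-c\geq 2$, and Theorem~\ref{thm:count} with $e=1$ gives
$$\Ev_n(i,i-c,i-c+1)\leq q^{(c+1/4)n}.$$
Both bounds are at most $q^{(k-1)n-3n/4}$. By Proposition~\ref{prop:transfer}, the fraction of codes with $\Delta_i(C)<u_0$ or $\Delta_{n-i}(C^\perp)<\min\{k-2,u_1\}$ is at most $2^{n+1}q^{-3n/4}\leq q^{-n/2}$.
\end{proof}

The next examples describe the two behaviors. In both, $q$ is large and $n=\lfloor q^\delta\rfloor$ with $\delta$ irrational.

\begin{example}
Let $0.49<\delta<0.5$. Almost every $[n,3]$ MDS code $C$ has
$$\alpha_i(C)=n-2i+4\quad\mbox{ for }\quad 3\leq i\leq 20.$$
So these supercode distances decrease by two at each step, while those of a Reed-Solomon code with the same parameters decrease by one.
\end{example}

\begin{example}
Let $0.199<\delta<0.2$. For almost every $[n,n-6]$ MDS code, the defect $\Delta_{n-i}$ is as follows.
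$$\begin{array}{c|ccccc}
i&1,\ldots,6&7,\ldots,12&13,\ldots,18&19,\ldots,24&\mbox{any fixed }i\geq 25\\ \hline
\Delta_{n-i}&0&1&2&3&4
\end{array}$$
In the last column, the construction from Proposition~\ref{prop:RS} yields a best subcode. More generally, Theorem~\ref{thm:exact} shows that the bound $k-2$ is attained for every $k\geq 3$.
\end{example}

\section{Defects of polynomial size}\label{large}

In this section, we let the dimensions grow with $n$. The limiting argument of Theorem~\ref{thm:count} is no longer available. Instead of showing that a planted tuple is in general position, we extract from it a subtuple whose nullity is evenly distributed. The next lemma shows that such subtuples also occur in samples. Its proof is a second moment computation in the spirit of~\cite{MNSZ22}.

\begin{lemma}\label{lem:spread}
Let $\pi$ be the planted measure with parameters $\lambda$ and $v$, and let $\theta\geq 0$. Let $\mathcal Q$ be a family of tuples, closed under reordering, such that $\nu(y)\leq\theta|y|$ for every subtuple $y$ of a member of $\mathcal Q$. Let $p$ be the $\pi$-measure of the tuples which have a subtuple in $\mathcal Q$. If $m\geq v^3\lambda^{-\theta}$, then an $m$-sample has a subtuple in $\mathcal Q$ with probability at least $p/3$.
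\end{lemma}

\begin{proof}
Let $x$ be a $v$-sample and let $J\subseteq[v]$. We first claim that
\begin{equation}\label{eq:spread}
\EE[\omega_{[s]}(x)\mid x_J]\leq s^{|J|}\lambda^{-\nu(x_J)}.
\end{equation}
Fix $x_J$ and let $J_0\subseteq J$ index a basis of its span. If $\omega_{[s]}(x)>0$, then $\langle x\rangle$ has a basis $x_I$ with $J_0\subseteq I\subseteq J_0\cup[s]$, and $\omega_{[s]}(x)=\omega_I(x)$. Such an $I$ is determined by the set $[s]\setminus I$, which has size $|J_0\setminus[s]|$. So there are at most $s^{|J|}$ possibilities for $I$. Each has $|J\setminus I|\leq\nu(x_J)$, and the claim follows from~\eqref{eq:marginal}.

For each $v$-tuple $x$ with a subtuple in $\mathcal Q$, choose one such subtuple and let $B(x)$ be its index set. For $B\subseteq[v]$, define
$$\psi_B(y)=\EE[\omega_{[s]}(x)\mathbf 1_{B(x)=B}\mid x_B=y].$$
This function vanishes outside $\mathcal Q$. Moreover, $\sum_{B\supseteq J}\EE[\psi_B(x_B)\mid x_J]$ is at most the left hand side of~\eqref{eq:spread}. For an $m$-sample $z$, let
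$$\Lambda(z)=\EE_\sigma\sum_{B\subseteq[v]}\psi_B\big((z_{\sigma(j)})_{j\in B}\big),$$
where $\sigma:[v]\to[m]$ is a uniformly random injection. Then $\EE\Lambda=p$, and $\Lambda(z)>0$ only if $z$ has a subtuple in $\mathcal Q$.

Let $A\subseteq[m]$ with $|A|\leq v$, and condition on a value of $z_A$ which belongs to $\mathcal Q$. For a given $\sigma$, group the sets $B$ according to $S=\sigma(B)\cap A$. By~\eqref{eq:spread} with $J=\sigma^{-1}(S)$, the group of $S$ contributes at most $(s\lambda^{-\theta})^{|S|}$ to the conditional expectation of the sum. A given $S$ lies in the image of $\sigma$ with probability at most $(v/m)^{|S|}$. Therefore,
$$\EE[\Lambda\mid z_A]\leq\sum_{S\subseteq A}\left(\frac{sv\lambda^{-\theta}}{m}\right)^{|S|}\leq\left(1+\frac1v\right)^v\leq 3.$$
Expanding one of the two factors of $\Lambda^2$, we get $\EE\Lambda^2\leq 3p$. By the Cauchy-Schwarz inequality, $\Pr[\Lambda>0]\geq p/3$.
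\end{proof}

For the rest of the paper, $\gamma=10^{-4}$ and $\delta=\log_qn$. We do not optimize the constants.

\begin{theorem}\label{thm:growingcount}
Let $n$ be larger than a suitable absolute constant, let $n\leq q\leq\exp(n^\gamma)$, and let $s<N\leq n^\gamma$ and $w>s$. If $s\geq 250ce/\delta$, where $c=N-s$ and $e=w-s$, then
$$\Ev_n(N,s,w)\leq q^{1.9cn}.$$
\end{theorem}

\begin{proof}
Suppose not. All estimates below are uniform as $n\to\infty$. Notice that $e\leq s\leq n^\gamma$. Apply Lemma~\ref{lem:pinning} with $\eps=1/50$, $a=1.85c$, and $m=\lceil n^{1/4}\rceil$. We obtain a measure $\mu$ with
$$\max_x\mu(x)\leq q^{-1.8c}\quad\mbox{ and }\quad f_\mu(m)=O(n^{5\gamma-1/8}).$$
Hence an $m$-sample is evasive with probability $1-o(1)$. Let $\ell=\lceil 40c/\delta\rceil$, so that
$$q^{40c}\leq n^\ell\leq q^{41c}\quad\mbox{ and }\quad 6e\ell\leq s.$$

Let $\pi$ be the planted measure with $\lambda=q^{-c}/16$ and $v=2s$. A subspace of dimension $s-1$ has at most $2q^c$ fibers, so~\eqref{eq:independent} gives $|\pi|\geq 1-2q^c\lambda-o(1)\geq 3/4$. Finally, let $m_0=\lfloor n^{1/8}\rfloor$ and $m_1=v^3$. Then
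\begin{equation}\label{eq:m1}
m_1\leq n^{4\gamma}\quad\mbox{ and }\quad m_1^{3\ell}\leq q^{492\gamma c}\leq q^{0.05c}.
\end{equation}

Call a nonempty tuple $y$ {\bf dense} if it has rank at most $s$ and $\nu(y)\geq|y|/(3\ell)$. Call $y$ {\bf heavy} if it is linearly independent, $|y|<\ell$, and $\mu(\langle y\rangle)\geq q^{-1.1c}$.

\smallskip
{\em Step 1: an $m_0$-sample has a dense subtuple with probability at most $n^{-1/10}$.}
An evasive $m$-tuple cannot have $e$ dense subtuples with disjoint index sets. Indeed, each would have positive nullity, smaller than $e$ by Lemma~\ref{lem:nullity}. So the nullities of some of them would add up to a number between $e$ and $2e$. Their union would have nullity at least $e$ and length at most $6e\ell\leq s$, contradicting the same lemma.

An $m$-sample contains $m_0$ disjoint $m_0$-samples. If the claim failed, then the number of those with a dense subtuple would be binomial with mean at least $n^{1/40}/2$. It would exceed $e$ with probability $1-o(1)$, a contradiction.

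\smallskip
{\em Step 2: an $m_1$-sample has a heavy subtuple with probability less than $1/12$.}
Suppose otherwise and let $\eta=q^{-1.1c}/\ell$. If $y$ is heavy, then one of the terms of the sum $\mu(\langle y\rangle)=\sum_b\mu_{\langle y_1,\ldots,y_{b-1}\rangle}(y_b)$ is at least $\eta$. Draw a point $x$ from $\mu$ and, independently, an $(m_1-1)$-sample. By symmetry, with probability at least $1/(12m_1)$ there is a subspace $U$, spanned by fewer than $\ell$ entries of the sample, such that $\mu_U(x)\geq\eta$.

Now use the same $x$ with three independent samples. By Jensen's inequality, with probability at least $(12m_1)^{-3}$ they all yield such subspaces, say $U_1,U_2,U_3$. A linearly dependent tuple of length at most $3\ell$ is dense, and $3m_1\leq m_0$. So by Step 1, outside an event of probability at most $n^{-1/10}$, the sum $U_1+U_2+U_3+\langle x\rangle$ is direct.

Fix the three samples. They give rise to at most $m_1^{3\ell}$ triples $(U_1,U_2,U_3)$. For each triple whose sum is direct, apply Lemma~\ref{lem:projection} with $K=q^{0.1c}$ to the pairs $(U_1,U_2)$ and $(U_1+U_2,U_3)$. Outside a set of measure at most $2/K$, every $x\notin U_1+U_2+U_3$ satisfies
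\begin{align*}
\mu_{U_1}(x)\mu_{U_2}(x)\mu_{U_3}(x)&\leq K\mu(x)\mu_{U_1+U_2}(x)\mu_{U_3}(x)\\
&\leq K^2\mu(x)^2\leq q^{-3.4c}<\eta^3.
\end{align*}
Therefore,
$$(12m_1)^{-3}\leq n^{-1/10}+2m_1^{3\ell}q^{-0.1c}\leq 3n^{-1/20},$$
where the last inequality follows from~\eqref{eq:m1} and $q\geq n$. This contradicts $m_1\leq n^{4\gamma}$.

\smallskip
{\em Step 3: the tuples in which every $\ell$ entries are linearly independent have $\pi$-measure at least $1/4$.}
By Step 2 and Lemma~\ref{lem:spread} with $\theta=0$, the tuples with a heavy subtuple have $\pi$-measure at most $1/4$. Suppose that a planted tuple $x$ has no heavy subtuple, but has a minimal linearly dependent subtuple of length at most $\ell$. Let $j$ be the last index of this subtuple and let $B$ be the set of its other indices. Then $j>s$, $x_j\in\langle x_B\rangle$, and $\mu(\langle x_B\rangle)<q^{-1.1c}$.

The entry $x_j$ is drawn from $\mu$ conditioned on a subspace of measure at least $\lambda$. So, for given $j$ and $B$, this event has $\pi$-measure at most $q^{-1.1c}/\lambda=16q^{-0.1c}$. There are at most $v^{\ell+1}\leq q^{0.05c}$ choices of $j$ and $B$. Hence the measure in the claim is at least $3/4-1/4-o(1)$.

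\smallskip
{\em Step 4: conclusion.}
Let $x$ be a planted tuple as in Step 3. It has rank $s$ and nullity $s\geq|x|/\ell$. Let $y$ be a minimal nonempty subtuple of $x$ with $\nu(y)\geq|y|/\ell$. Then $y$ is dense, and $|y|>\ell$ because $y$ is linearly dependent. By minimality, every proper subtuple $y'$ of $y$ has $\nu(y')\leq|y'|/\ell$. It follows that $\nu(y)\leq(|y|-1)/\ell+1\leq 2|y|/\ell$.

Apply Lemma~\ref{lem:spread} with $\theta=2/\ell$ to the family of all such $y$ and their reorderings. Since
$$v^3\lambda^{-\theta}\leq m_1q^{4c/\ell}\leq m_1n^{1/10}\leq m_0,$$
an $m_0$-sample has a dense subtuple with probability at least $1/12$. This contradicts Step 1.
\end{proof}

The following is the counterpart of Theorem~\ref{thm:exact} for growing $k$ and $i$.

\begin{theorem}\label{thm:order}
Let $n$ be larger than a suitable absolute constant, let $k\geq 3$ and $n^{k-1}\leq q\leq\exp(n^\gamma)$, and let $\delta=\log_qn$. Every $[n,k]$ MDS code $C$ over $\FF_q$ satisfies
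$$\Delta_i(C)\leq 2\delta i\quad\mbox{ and }\quad\Delta_{n-i}(C^\perp)\leq\min\{k-2,\delta i\}$$
for $1\leq i\leq n^\gamma$. Moreover, all but a fraction at most $q^{-n/20}$ of these codes satisfy
$$\Delta_i(C)\geq\left\lfloor\frac{\delta i}{500}\right\rfloor\quad\mbox{ and }\quad\Delta_{n-i}(C^\perp)\geq\left\lfloor\min\left\{\frac{k-1}{2},\frac{\delta i}{500}\right\}\right\rfloor$$
for all $1\leq i\leq n^\gamma$.
\end{theorem}

\begin{proof}
Notice that $\delta\leq 1/(k-1)\leq 1/2$. For $i\leq k$, the lower bounds are zero and Proposition~\ref{prop:RS} applies. Assume that $i>k$. If $u=\lfloor 2\delta i\rfloor$, then $\delta(i+u)\leq u+1$. If $u=\lfloor\delta i\rfloor$, then $\delta(i-u)\leq u+1$. Since $n\geq 12$, the upper bounds follow from Proposition~\ref{prop:GV} and Proposition~\ref{prop:RS}.

We only need to consider the lower bounds which are positive. For the first one, let $e$ be its value and let $c=1$. For the second one, let $c$ be its value and let $e=1$. In both cases, $N=i$ and $s=i-c$ satisfy $s\geq i/2\geq 250ce/\delta$. Moreover, $1.9c\leq 0.95(k-1)\leq k-1.1$. By Theorem~\ref{thm:growingcount} and Proposition~\ref{prop:transfer}, each bound fails for a fraction at most $2^nq^{-n/10}$ of the codes. The result follows by summing over the at most $2n^\gamma$ bounds.
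\end{proof}

\begin{corollary}\label{cor:power}
For every large $n$, each of the following holds for some MDS code of length $n$ over a field with more than $n$ elements:
\begin{enumerate}
\item one of its supercode distances is at least $n^\gamma/2000$ below the Singleton Bound,
\item one of its subcode distances is at least $n^{\gamma/2}/1000$ below the Singleton Bound.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:order} with $i=\lfloor n^\gamma\rfloor$ and with $q$ a power of two such that $n^{k-1}\leq q\leq n^k$. Then $\delta\geq 1/k$. For (1), take $k=3$ and consider $C$. For (2), take $k=\lceil n^{\gamma/2}\rceil$ and consider $C^\perp$.
\end{proof}

\begin{remark}
By~\cite[Remark~6.7]{CGL25}, over a large enough field every MDS code of length $n$ belongs to a chain of MDS codes of all dimensions. The first paragraph of the proof of Proposition~\ref{prop:RS}, applied to the code and its dual, shows that $q\geq 2^n$ suffices. No polynomial in $n$ does. In fact, if $n$ is large, $n^2\leq q\leq\exp(n^\gamma)$, and $i=\lfloor n^\gamma\rfloor$, then $\delta i\geq(\log n)/2\geq 500$. By Theorem~\ref{thm:order}, almost no $[n,3]$ MDS code over such a field is contained in an MDS code of dimension $i$.
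\end{remark}

\begin{remark}
Our lower bounds on the defects need $q\geq n^{k-1}$, which makes MDS codes abundant, and they need $i$ to be at most a small power of $n$, which allows us to pass to samples. We do not determine the largest defects outside this range. In particular, we do not know whether an MDS code of length $n\leq q$ can have a defect of size $n^{1-o(1)}$.
\end{remark}

\end{document}
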